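\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\DD}{\mathsf D}

\title{Binding Fronts and a Cubic Information Law for Long Biosensor Arrays with Detailed-Balance Kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fluid of unknown target concentration flows through a semi-infinite chamber over a periodic array of biosensors that capture the target. This paper analyzes the coupled advection-diffusion and surface reaction equations without a compartment approximation. The chemistry may be any reversible mass-action binding network that satisfies detailed balance and whose complexes hold at most one target molecule. It is proved that equilibrated and unused biosensors are separated by a front that moves at an explicit speed and has bounded width for all time. No smallness, monotonicity or spectral assumption is needed. Suppose that $N$ biosensors are read in independent Gaussian noise for a time proportional to $N$. For every smooth transducer that distinguishes the two sides of the front, the Fisher information, averaged over the concentration, is at least of order $N^3$. If the biosensors report their bound mass, an explicit estimator has mean square error $O(N^{-3}\log^2N)$. For Langmuir kinetics the minimax error is at least of order $N^{-3}$. The front and information bounds apply to the eight-species ion channel biosensor when its rates satisfy detailed balance.
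\end{abstract}

\section{Introduction}

How accurately can a long array of biosensors measure the concentration in a flow that the array itself depletes? Abolfath-Beygi and Krishnamurthy \cite{AK} studied this question with a compartment model in which the concentration drops by a fixed factor at each biosensor. They found that the variance can fall faster than $1/N$ for the first few biosensors, and that later ones add little. Two obstacles stand in the way of an answer for long experiments. First, the biosensors fill up one after another, so the depletion pattern moves. Second, realistic chemistries involve many species and have no evident comparison principle. Even a time-independent bound on the concentration is then not obvious.

The results below concern a periodic array in a semi-infinite chamber. The chemistry is a mass-action binding network with detailed balance and at most one target molecule per complex.
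\begin{enumerate}
\item Theorem~\ref{front} shows that the concentration stays bounded and forms a front of bounded width around $y=ct$. The speed $c$ is an explicit increasing function of the inlet concentration. The theorem holds for every such network and every positive inlet concentration.
\item Theorem~\ref{est} treats $N$ biosensors read in Gaussian noise at $S$ randomized instants, with $S$ proportional to $N$. Readings of bounded sensitivity would give Fisher information $O(NS)=O(N^2)$. Depletion raises this to at least order $N^3$, on average over the concentration, whenever the transducer distinguishes the two sides of the front. For biosensors that report bound mass, an explicit estimator has mean square error $O(N^{-3}\log^2N)$. The exponent $3$ is optimal for Langmuir kinetics.
\item Corollary~\ref{ics} applies the front and information bounds to the ion channel biosensor of \cite{AK}, under two cycle conditions on its rates. For its conductance readout, the mean square error proved here is only $O(N^{-2})$.
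\end{enumerate}

Depletion in biosensor arrays has been analyzed by asymptotic and numerical methods in \cite{AKC,E,ZE}. Reading a concentration from the length of a reacted zone is an established laboratory technique \cite{Cate}. Fronts of constant width are classical in adsorption theory \cite{RA}. Travelling waves have been constructed for one-dimensional multiple-site adsorption \cite{DK}, for periodic porous media \cite{Xin}, and for columns with one nonlinear sorption reaction \cite{AAB}. A bulk-surface Langmuir model is homogenized in \cite{AH}, using its maximum principle. The long-time theory of viscous and relaxation shocks typically relies on order preservation \cite{MN}, on small amplitude \cite{KMV}, or on spectral stability and data close to the wave \cite{MZ}. None of these is assumed here. In exchange, the conclusion is a bound on the width of the front, and not convergence to a particular profile.

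The proof weights the free energy by the mass of target lying downstream. This adapts Bony's interaction functional \cite{Bony}, and is related to the weighted relative entropy method \cite{KV}. The chemical estimates use square-root variables as in \cite{DF}, and the networks are close to those of \cite{G}. The key observation is that, for all these networks, free energy travels faster than mass.

Sec.~\ref{model} states the model. Sec.~\ref{sfront} describes the front and Sec.~\ref{sest} the estimators. Sec.~\ref{case} treats the ion channel biosensor. The appendices contain the proofs of the two theorems.

\section{PDE model for the array}\label{model}

The period of the array is the unit of length and the sampling period is the unit of time. The chamber is $\Omega=\{(y,z):y>0,\ 0<z<h\}$. For $i\ge1$, the cell $\Omega_i=(i-1,i)\times(0,h)$ carries the biosensor $\Gamma_i=(i-L,i)\times\{0\}$, where $0<L<1$. Put $\Gamma=\bigcup_i\Gamma_i$. This is the geometry of \cite{AK} with the array continued indefinitely in place of an outlet. Only the first $N$ biosensors are read.

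\medskip\noindent{\bf Fluid flow dynamics:}
The velocity $v(z)\ge0$ is smooth, for example parabolic, and $Q=\int_0^hv\,dz>0$. The target concentration satisfies
\begin{equation}\label{pde}
\partial_tA+v(z)\partial_yA=\gamma\nabla^2A,\qquad A|_{t=0}=0,\qquad A|_{y=0}=A^*,
\end{equation}
with $\gamma>0$. On the ceiling and between the biosensors, $\partial_zA=0$.

\medskip\noindent{\bf Chemical dynamics:}
There are $p$ surface species, with concentrations $u=(u_1,\dots,u_p)$. Reaction $r$ converts $\theta_r\in\{0,1\}$ free target molecules and surface reactants $\alpha_r\in\mathbb N_0^p$ into surface products $\beta_r\in\mathbb N_0^p$. Its forward and backward rates are $R_r^+=k_r^+A^{\theta_r}u^{\alpha_r}$ and $R_r^-=k_r^-u^{\beta_r}$, with $k_r^\pm>0$. The following assumptions define a \emph{binding network} and hold throughout.
\begin{enumerate}
\item[(N1)] Species $j$ consists of building blocks, counted by $b_j\in\mathbb N_0^{p_0}\setminus\{0\}$, and of $m_j\in\{0,1\}$ target molecules. For $j\le p_0$ it is the free $j$th block, with $m_j=0$. At least one $m_j$ equals $1$. Every reaction conserves blocks and target molecules.
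\item[(N2)] For each $j>p_0$, some reaction has one molecule of species $j$ as its only product, and has only surface reactants of index less than $j$.
\item[(N3)] There are constants $\pi_j>0$, equal to $1$ for $j\le p_0$, such that $k_r^+\pi^{\alpha_r}=k_r^-\pi^{\beta_r}$ for all $r$.
\end{enumerate}
Assumption (N2) says that every complex can be assembled from its parts. Assumption (N3) is detailed balance. With $m(u)=\sum_jm_ju_j$ denoting the bound mass, the equations on $\Gamma$ are
\begin{equation}\label{ode}
\partial_tu=\sum_r(\beta_r-\alpha_r)(R_r^+-R_r^-),\qquad \gamma\partial_zA=\partial_tm(u),\qquad u|_{t=0}=u_0.
\end{equation}
The initial state $u_0$ is the target-free equilibrium with given block totals $\bar b\in(0,\infty)^{p_0}$. It is written out in Sec.~\ref{equil}.

The state $u$ remains in the compact set $\mathcal U=\{u\ge0:\sum_ju_jb_j=\bar b\}$. The boundary flux is affine in $A$, and the desorption rate is at most a constant times $m(u)$. The usual contraction argument therefore gives a unique global solution, which is positive for $t>0$. On bounded time intervals it is bounded and locally Lipschitz in $A^*$, and $A$ and $u-u_0$ decay exponentially in $y$.

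\medskip\noindent{\bf Aim:}
The inlet concentration $A^*$ is to be estimated. It lies in a known interval $J=[A_-,A_+]$ with $0<A_-<A_+$. All other parameters are known.

\medskip\noindent{\bf Measurement equation:}
For a transducer $F\in C^1(\mathbb R^p)$, the readings are
\begin{equation}\label{meas}
X_i^k=g_i(A^*,t_k)+n_i^k,\qquad g_i(A^*,t)=F\Big(\frac1L\int_{\Gamma_i}u(t,y)\,dy\Big),
\end{equation}
for $1\le i\le N$ and $1\le k\le S$. The $n_i^k$ are centered Gaussian with variance $\sigma^2>0$. The instant $t_k$ is drawn uniformly from $(k-1,k)$ and recorded; this prevents aliasing with the period of the array. All these random variables are independent. As in \cite{AK}, molecular counting noise is not modeled.

Below, $C$ and $\delta$ denote large and small positive constants. They depend on the model and on $J$, but not on $A^*$, $t$, $i$ or $N$.

\section{The binding front}\label{sfront}

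\subsection{Surface equilibria}\label{equil}
For $a\ge0$, with the convention $0^0=1$, define
\begin{equation}\label{Psi}
\Psi(a)=\min_{\xi\in\mathbb R^{p_0}}\Big\{\sum_j\pi_ja^{m_j}e^{b_j\cdot\xi}-\bar b\cdot\xi\Big\}.
\end{equation}
The terms with $j\le p_0$ make the function in braces coercive, with positive definite Hessian $\mathsf B$. So the minimizer $\xi(a)$ is unique and analytic on $[0,\infty)$. The vector
\begin{equation}\label{U}
U_j(a)=\pi_ja^{m_j}e^{b_j\cdot\xi(a)}
\end{equation}
belongs to $\mathcal U$ and balances every reaction when $A=a$. The initial state is $u_0=U(0)$.

Let $\Phi(a)=m(U(a))$ be the isotherm, and put $\mathsf b=\sum_jm_j\pi_je^{b_j\cdot\xi(a)}b_j\ne0$. Differentiating \eqref{Psi} gives
\begin{equation}\label{concave}
\Phi(a)=a\Psi'(a),\qquad \Psi'>0,\qquad \Psi''=-\mathsf b^T\mathsf B^{-1}\mathsf b<0.
\end{equation}
The concavity uses $m_j\le1$, which makes the function in braces affine in $a$.

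An equilibrated cell holds the mass $hA^*+L\Phi(A^*)$, and the flow supplies $QA^*$ per unit time. This suggests the front speed $c(A^*)$, where
\begin{equation}\label{speed}
c(a)=\frac{Q}{h+L\Psi'(a)}.
\end{equation}
By \eqref{concave}, $c'(a)>0$.

\subsection{The front has bounded width}

\begin{theorem}\label{front}
Consider \eqref{pde}--\eqref{ode} under {\rm(N1)--(N3)}. There is a constant $C$ such that, for all $A^*\in J$, $t\ge0$ and $i\ge1$, one has $0\le A\le C$ and, with $s=i-c(A^*)t$,
\begin{align}
\int_{\Omega_i}|A-A^*|+\int_{\Gamma_i}|u-U(A^*)|&\le Ce^{-|s|/C}&&\text{if }s\le0,\label{behind}\\
\int_{\Omega_i}A+\int_{\Gamma_i}|u-u_0|&\le Ce^{-\sqrt s/C}&&\text{if }s\ge0.\label{ahead}
\end{align}
\end{theorem}

\begin{proof} See Appendix~\ref{appA}. \end{proof}

At any time, therefore, only a bounded number of biosensors are far from both equilibria. A change of $A^*$ by $\varepsilon$ moves this group by about $c'(A^*)\varepsilon t$, so the sensitivity of the array grows with time. The constant produced by the proof is very large and is not intended for numerical use.

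\section{Asymptotic analysis of the estimation error}\label{sest}

Take $S=\lfloor N/(2c(A_+))\rfloor$, so that the front stays among the biosensors that are read. Assume that
\begin{equation}\label{visible}
F(U(a))\ne F(u_0)\qquad\text{for all }a\in J.
\end{equation}
This always holds for the mass readout $F=m$. After changing the sign of $F$ if necessary, fix $F_0$ with $F(u_0)<F_0<\min_JF(U(a))$. Two estimators are considered.

\medskip\noindent{\bf Snapshot estimator:}
Let $k_0=\lfloor S/2\rfloor$. Let $\hat\jmath$ maximize $\sum_{i\le j}(X_i^{k_0}-F_0)$ over $0\le j\le N$. Let $\tilde c$ be the point of $c(J)$ nearest to $\hat\jmath/t_{k_0}$, and set $\tilde A=c^{-1}(\tilde c)$.

\medskip\noindent{\bf Tracking estimator:}
Suppose that $F=m$. Let $W=\lceil C_1\log^2N\rceil$, with $C_1$ a sufficiently large constant. For $k_0<k\le S$, form the apparent front position
\begin{equation}\label{Y}
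Y_k=j_k+\frac1{\Phi(\tilde A)}\sum_{i=j_k+1}^{j_k+2W}X_i^k,\qquad j_k=\lfloor\tilde ck\rfloor-W.
\end{equation}
Let $\hat c$ be the least squares slope of $Y_k$ against $k$. Project it onto $c(J)$ and apply $c^{-1}$ to obtain $\hat A$.

Neither estimator requires solving the PDE. Given the sampling instants, the Fisher information of \eqref{meas} is defined for almost every $a$ by
\[
I_N(a)=\sigma^{-2}\sum_{k=1}^S\sum_{i=1}^N\big(\partial_ag_i(a,t_k)\big)^2.
\]

\begin{theorem}\label{est}
Assume {\rm(N1)--(N3)} and \eqref{visible}. The following statements hold for all sufficiently large $N$.
\begin{enumerate}
\item[\rm(i)] The snapshot estimator satisfies $\sup_{A^*\in J}\mathbb E(\tilde A-A^*)^2\le CN^{-2}$. For every interval $J'\subset J$ of length at least $C/N$,
\[
\frac1{|J'|}\int_{J'}I_N(a)\,da\ge\delta N^3.
\]
\item[\rm(ii)] If $F=m$, then
\[
\sup_{A^*\in J}\mathbb E(\hat A-A^*)^2\le C\,\frac{\log^2N}{N^3}.
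\]
\item[\rm(iii)] Suppose that the kinetics are of Langmuir type, so that the only reaction is the binding of the target to a single block. Then $I_N\le CN^3$ almost everywhere on $J$, and every estimator $\check A$ satisfies $\sup_{A^*\in J}\mathbb E(\check A-A^*)^2\ge\delta N^{-3}$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix~\ref{appB}. \end{proof}

This does not conflict with the diminishing returns found in \cite{AK}, where the observation time is fixed while $N$ grows. Here the experiment lasts long enough for the front to cross a fixed fraction of the array.

\section{Case study: the ion channel biosensor}\label{case}

In the notation of \cite{AK}, the target $\mathrm a$ and the eight surface species of this biosensor react according to
\begin{gather*}
\mathrm{a+b\rightleftharpoons w},\qquad \mathrm{a+c\rightleftharpoons x},\qquad \mathrm{w+c\rightleftharpoons y},\qquad \mathrm{x+b\rightleftharpoons y},\\
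\mathrm{c+s\rightleftharpoons d},\qquad \mathrm{a+d\rightleftharpoons z},\qquad \mathrm{x+s\rightleftharpoons z}.
\end{gather*}
Let $K_r=k_r^+/k_r^-$, with the reactions numbered in this order. The conductance is proportional to the dimer concentration $u_{\mathrm d}$.

\begin{corollary}\label{ics}
Suppose that $K_1K_3=K_2K_4$ and $K_5K_6=K_2K_7$. Then Theorem~\ref{front} and Theorem~\ref{est}{\rm(ii)} hold for this network. For the conductance readout $F=u_{\mathrm d}$, Theorem~\ref{est}{\rm(i)} holds whenever $J$ avoids a certain finite set.
\end{corollary}

\begin{proof}
Take the blocks $\mathrm{b,c,s}$, followed by the complexes $\mathrm{d,w,x,y,z}$. Then (N1) and (N2) hold. The two cycle conditions give (N3), with $(\pi_{\mathrm d},\pi_{\mathrm w},\pi_{\mathrm x},\pi_{\mathrm y},\pi_{\mathrm z})=(K_5,K_1,K_2,K_1K_3,K_5K_6)$. Since $U_{\mathrm z}=K_6aU_{\mathrm d}$ is bounded, $U_{\mathrm d}(a)\to0$ as $a\to\infty$. By analyticity, $U_{\mathrm d}(a)=U_{\mathrm d}(0)$ for only finitely many $a$.
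\end{proof}

Whether conductance readings admit an estimator with mean square error close to $N^{-3}$ at every concentration is left open. The proof of Theorem~\ref{est}(ii) uses conservation of mass, which has no counterpart for the dimer.

\appendix
\section{Proof of Theorem~\ref{front}}\label{appA}

Write $c=c(A^*)$ and $\rho^*=hA^*+L\Phi(A^*)$, so that $c\rho^*=QA^*$. The proof provisionally assumes $A\le K$ and then improves this bound. Until the final paragraph, $C$ and $\delta$ are independent of $K$.

\subsection{Free energy and chemical estimates}
For $a'>0$, put
\[
H(a|a')=a\log(a/a')-a+a',\qquad \eta(u|a')=\sum_jH(u_j|U_j(a')).
\]
Abbreviate $H=H(\cdot|A^*)$ and $\eta=\eta(\cdot|A^*)$. For $u\in\mathcal U$, equations \eqref{Psi} and \eqref{U} give
\begin{equation}\label{ref}
\begin{aligned}
H(a|a')&=H(a)+a\log(A^*/a')+a'-A^*,\\
\eta(u|a')&=\eta(u)+m(u)\log(A^*/a')+\Psi(a')-\Psi(A^*).
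\end{aligned}
\end{equation}
In particular $\eta(U(a))=\Phi(a)\log(a/A^*)+\Psi(A^*)-\Psi(a)$. Hence
\begin{equation}\label{key}
\Phi(a)H(a)-a\,\eta(U(a))=a\big[\Psi(a)+\Psi'(a)(A^*-a)-\Psi(A^*)\big].
\end{equation}
By \eqref{concave}, this is at least $\delta aH(a)$ on any fixed bounded range of $a$. Thus the wall holds a larger share of the mass than of the free energy.

Let $d(u,a)=\sum_r\big(\sqrt{R_r^+}-\sqrt{R_r^-}\big)^2$, with the rates evaluated at $A=a$. Detailed balance gives
\[
\partial_t\eta(u)=\partial_tm(u)\log(A/A^*)-\sum_r(R_r^+-R_r^-)\log(R_r^+/R_r^-).
\]
Consequently
\begin{equation}\label{energy}
(\partial_t+v\partial_y-\gamma\nabla^2)H(A)=-4\gamma|\nabla\sqrt A|^2\ \text{ in }\Omega,\qquad
\gamma\partial_zH(A)\ge\partial_t\eta(u)+d(u,A)\ \text{ on }\Gamma.
\end{equation}
Both $H(A)$ and its gradient vanish at the inlet.

\begin{lemma}\label{chem}
Let $u\in\mathcal U$. For every $K_0$ and $\epsilon>0$ there is $C_\epsilon$ such that, for $0\le a\le K_0$,
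\[
|m(u)-\Phi(a)|\le\epsilon a+C_\epsilon d(u,a),\qquad |\eta(u)-\eta(U(a))|\le\epsilon H(a)+C_\epsilon d(u,a).
\]
Moreover, there is $\delta_0>0$ such that $m(u)+d(u,a)\ge\delta_0$ for all $a\ge1$.
\end{lemma}

\begin{proof}
Let $a\le K_0$, $d=d(u,a)$ and $x=(u_1,\dots,u_{p_0})$. Induction on $j$, using (N2) and (N3), gives
\[
\big|\sqrt{u_j}-(\pi_ja^{m_j}x^{b_j})^{1/2}\big|\le C\sqrt d.
\]
So the map $x\mapsto\sum_j\pi_ja^{m_j}x^{b_j}b_j-\bar b$ is $O(\sqrt d)$ at this $x$. It has no zero on the boundary of the orthant, because $\bar b>0$. Its only zero is therefore $e^{\xi(a)}$, where its Jacobian is invertible. By compactness, $|x-e^{\xi(a)}|\le C\sqrt d$, and so
\begin{equation}\label{sqrt}
\big|\sqrt{u_j}-\sqrt{U_j(a)}\big|\le C\sqrt d\qquad\text{for all }j.
\end{equation}
This gives $|m(u)-\Phi(a)|\le C(\sqrt{ad}+d)$, and hence the first estimate.

If $|a-A^*|$ and $d$ are both small, Taylor expansion gives $|\eta(u)-\eta(U(a))|\le C(|a-A^*|\sqrt d+d)$, which implies the second estimate. Otherwise $H(a)$ or $d$ is bounded below, and the second estimate follows from \eqref{sqrt} and the uniform continuity of $\eta$ on $\mathcal U$.

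Finally let $a\ge1$. If $\theta_r=1$, then $R_r^-\le Cm(u)$ and $R_r^+(u,1)\le R_r^+(u,a)\le2R_r^-+2d(u,a)$. So $d(u,1)\le C(m(u)+d(u,a))$. By \eqref{sqrt} at $a=1$, $\Phi(1)\le2m(u)+Cd(u,1)$. This proves the last claim.
\end{proof}

\subsection{Exact compartment balances}
For $i\ge0$, let $\lambda_i(y)=(1-|y-i|)_+$. Define the local mass, free energy and dissipation, and the two fluxes, by
\begin{gather*}
\rho_i=\int_\Omega\lambda_iA+\int_\Gamma\lambda_im(u),\qquad
e_i=\int_\Omega\lambda_iH(A)+\int_\Gamma\lambda_i\eta(u),\\
D_i=\gamma\int_\Omega\lambda_i|\nabla\sqrt A|^2+\int_\Gamma\lambda_id(u,A),\\
f_i=\int_{\Omega_{i+1}}(v-\gamma\partial_y)A,\qquad q_i=\int_{\Omega_{i+1}}(v-\gamma\partial_y)H(A),\qquad q_{-1}=0.
\end{gather*}
Let $M_i=\sum_{k>i}\rho_k$ be the downstream mass. Equations \eqref{pde}, \eqref{ode} and \eqref{energy} give
\begin{equation}\label{bal}
\dot M_i=f_i,\qquad \dot e_i\le q_{i-1}-q_i-D_i\qquad(i\ge0).
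\end{equation}
In the unused state, $q_i$ equals $q^0=QA^*$, and for $i\ge1$, $e_i$ equals $e^0=hA^*+L(\Psi(A^*)-\Psi(0))$.

The total mass satisfies
\begin{equation}\label{inlet}
|M_0(t)-QA^*t|\le C.
\end{equation}
To see this, note that $V=\int_0^tA$ solves the same PDE as $A$. It equals $A^*t$ at the inlet, and $\gamma\partial_zV=m(u)\in[0,C]$ on $\Gamma$. Choose $\zeta_1(z)\ge0$ with $\gamma\zeta_1''=v-Q/(2h)$ and $\zeta_1'(h)=0$. Then $\gamma\zeta_1'(0)=-Q/2$, and the linear maximum principle gives $A^*t-C(y+\zeta_1)\le V\le A^*t$. Since $M_0=\int_{\Omega_1}(v-\gamma\partial_y)V$, estimate \eqref{inlet} follows.

\begin{lemma}\label{closure}
Suppose that $A\le K$ at some instant, with $K$ large. Put $\Lambda=\log K$ and $\DD_i=\sum_{|k-i|\le2}D_k$. There are numbers $P_i\ge0$ such that, for all $i\ge0$ and $\ell\ge1$,
\begin{align}
\rho_{i+1}q_i-f_ie_i&\ge\delta P_i-CK^2\Lambda\DD_i,\label{c1}\\
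\rho_{i+1}|q_i|&\le CK(P_i+\Lambda\DD_i),\label{c2}\\
ce_i-q_i&\ge\delta e_i-C(P_i+\Lambda\DD_i),\label{c3}\\
|q_i-q^0|&\le C\big(\ell\min(\rho_i,1)+e^{-8\ell}+P_i+(\ell+\Lambda)\DD_i\big).\label{c4}
\end{align}
\end{lemma}

\begin{proof}
Consider the patch $\Omega\cap\{i-1<y<i+2\}$. For $i\ge1$, let $\sqrt a$ be the mean of $\sqrt A$ over the patch. For $i=0$, let $a=A^*$. Set $P=P_i=\min(a,1)H(a)$, $\DD=\DD_i$ and $x=|\sqrt A-\sqrt a|$.

By the Poincar\'e and trace inequalities, the integrals of $x^2$ over the patch, over its floor, and over the segments $y=i$ and $y=i+1$ are at most $C\DD$. Since $d(u,a)\le2d(u,A)+Cx^2$, the integral of $d(u,a)$ over the biosensors of the patch is also at most $C\DD$.

On $[0,K]$ one has $AH'(A)^2\le C\Lambda H(A)$. Hence $|\sqrt{H(A)}-\sqrt{H(a)}|\le C\sqrt\Lambda\,x$. The diffusive parts of $f_i$ and $q_i$ are differences of integrals over the two segments. Put $\bar m=\int_\Gamma\lambda_{i+1}m(u)$ and $\bar\eta=\int_\Gamma\lambda_i\eta(u)$. For $0<\epsilon\le1$, Young's inequality gives
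\begin{equation}\label{near}
\begin{aligned}
|\rho_{i+1}-ha-\bar m|+|f_i-Qa|&\le\min\{\epsilon a+C\DD/\epsilon,\ CK\},\\
|e_i-hH(a)-\bar\eta|+|q_i-QH(a)|&\le\min\{\epsilon H(a)+C\Lambda\DD/\epsilon,\ CK\Lambda\}.
\end{aligned}
\end{equation}
The truncation of $\lambda_0$ at the inlet is harmless, because $H(a)=\eta(U(a))=0$ when $i=0$. Lemma~\ref{chem} and the boundedness of $m$ and $\eta$ give $\bar m\le C(a+\DD)$ and $\bar\eta\le C(H(a)+\DD)$. Therefore
\begin{equation}\label{size}
\rho_{i+1}\le C\min(a+\DD,K),\qquad e_i+|q_i|\le C(H(a)+\Lambda\DD).
\end{equation}
Since $aH(a)\le KP$ and $H(a)\le CK\Lambda$, this proves \eqref{c2}.

For \eqref{c1}, multiply out using \eqref{near} with $\epsilon=\epsilon'/K$. The terms $hQaH(a)$ cancel, leaving
\[
\big|\rho_{i+1}q_i-f_ie_i-Q(\bar mH(a)-a\bar\eta)\big|\le C\epsilon'P+CK^2\Lambda\DD/\epsilon'.
\]
Fix $K_0\ge1$ such that $a\max_{\mathcal U}\eta\le\delta_0H(a)/2$ for $a\ge K_0$. For such $a$, Lemma~\ref{chem} gives $\bar m\ge L\delta_0-C\DD$, so $\bar mH(a)-a\bar\eta\ge\delta P-CK\Lambda\DD$. For $a\le K_0$, the same inequality follows from \eqref{key} and Lemma~\ref{chem} with $\epsilon$ small. A small fixed $\epsilon'$ now gives \eqref{c1}.

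For \eqref{c3}, equation \eqref{speed} shows that $ce_i-q_i$ equals $c(\bar\eta-L\Psi'(A^*)H(a))$, up to the errors in \eqref{near}. At $a=0$,
\[
\eta(U(a))-\Psi'(A^*)H(a)=\Psi(A^*)-\Psi(0)-A^*\Psi'(A^*)>0.
\]
By continuity and Lemma~\ref{chem}, there is a fixed $a_1>0$ such that $ce_i-q_i\ge\delta H(a)-C\Lambda\DD$ when $a\le a_1$. When $a\ge a_1$, one has $H(a)\le CP$. In both cases \eqref{size} gives \eqref{c3}.

For \eqref{c4}, note that $a\le C(\rho_i+\DD)$. If $a\ge1$, the claim follows from \eqref{size}. If $a\le1$, integrate the inequality
\[
|H(A)-H(0)|\le C(\ell A+e^{-8\ell}+\Lambda x^2).
\]
It is checked separately for $A\le e^{-16\ell}$, for $e^{-16\ell}\le A\le4$, and for $A\ge4$, where $x^2\ge A/4$.
\end{proof}

\subsection{The weighted free energy}
Let $K$ be large, and set
\[
\kappa=K^{-2}\Lambda^{-5/4},\qquad \nu=K^{-2}\Lambda^{-7/4},\qquad \bar M=K^2\Lambda^{3/2}.
\]
Then
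\begin{equation}\label{small}
\kappa K^2\Lambda,\quad \nu/\kappa,\quad \nu\bar M,\quad (\kappa\bar M)^{-1}\quad\text{all tend to $0$ as }K\to\infty.
\end{equation}
Put $s_i=i-ct$, and let $i_0(t)$ be the least index with $s_i\ge3/(\rho^*\nu)$. Assume that
\begin{equation}\label{boot}
A\le K\quad\text{and}\quad M_{i_0(t)}(t)\le\bar M\qquad\text{for }0\le t\le T.
\end{equation}
Both bounds will be improved by a factor of $2$.

\medskip\noindent{\bf A summation inequality:}
For a sequence $w_i$, write $w_i'=w_{i+1}-w_i$. Suppose that $w_i>0$ grows subexponentially and $0\le w_i'\le C\nu w_i$. Summation by parts gives
\[
\sum_{i>i_0}w_i\rho_i=w_{i_0+1}M_{i_0}+\sum_{i>i_0}w_i'M_i.
\]
Since $H(A)+A\ge\delta$, one has $e_i+\rho_i\ge\delta$. Hence $M_i\le C\kappa^{-1}(e^{\kappa M_i}-1)e_i+C\bar M\rho_i$ for $i>i_0$. The last term is absorbed because $\nu\bar M$ is small. Thus
\begin{equation}\label{hardy}
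\sum_{i>i_0}w_i\rho_i\le2w_{i_0+1}\bar M+\frac C\kappa\sum_{i>i_0}w_i'(e^{\kappa M_i}-1)e_i.
\end{equation}

\medskip\noindent{\bf The weights:}
Let $\varphi(x)=x$ for $x\le0$ and $\varphi(x)=2\sqrt{1+x}-2$ for $x\ge0$. In this subsection $\delta$ is the constant of Lemma~\ref{closure}, reduced so that $\delta\le c$. Define
\[
\tau=\tfrac12\delta\nu(T-t),\qquad \psi(t,s)=e^{3\varphi(\nu s)-\varphi(\nu s+\tau)},\qquad \ell(s)=\sqrt{1+\nu s_+}.
\]
Write $\psi_i=\psi(t,s_i)$ and $\ell_i=\ell(s_i)$. The function $\varphi$ is concave, $\varphi'(\nu s)=1/\ell(s)$, and $|\varphi''|\le\varphi'$. It follows that
\[
2\nu\psi/\ell\le\partial_s\psi\le3\nu\psi/\ell,\qquad 0\le\partial_t\psi\le\tfrac14\delta\,\partial_s\psi,\qquad \psi_i'=(1+O(\nu))\,\partial_s\psi(t,s_i).
\]
Therefore
\begin{equation}\label{psi1}
0<\psi_i'\le4\nu\psi_i/\ell_i,\qquad \dot\psi_i=-c_i\psi_i'\quad\text{with }|c_i-c|\le\delta/2.
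\end{equation}
Next, $\varphi(x+\tau)\ge\varphi(\tau)+\min(x,0)$. So $e^{\varphi(\tau)}\psi$ is at most $e^{2\nu s}$ for $s\le0$, and at most $e^{6\ell}$ for $s\ge0$. Hence
\begin{equation}\label{psi2}
\psi_{i_0+1}+\nu\sum_{i\le i_0}\psi_i+\nu\sum_{i>i_0}\psi_ie^{-8\ell_i}\le Ce^{-\varphi(\tau)}.
\end{equation}
For $i>i_0$, define $\tilde e_i$ like $e_i$, but with the reference concentration $a'=A^*e^{-8\ell_i}$ in place of $A^*$. By \eqref{ref},
\begin{equation}\label{tilde}
0\le\tilde e_i\le e_i-e^0+8\ell_i\rho_i+Ce^{-8\ell_i}.
\end{equation}

\medskip\noindent{\bf The main inequality:}
Set
\[
\omega_i=\psi_ie^{\kappa M_i},\qquad \mathcal F=\sum_{i\ge0}(\omega_ie_i-\psi_ie^0).
\]
The series converges, because the solution approaches the unused state exponentially in $y$. Also $\mathcal F(0)\le0$. Neighboring weights are comparable, so $\sum\omega_i\DD_i\le C\sum\omega_iD_i$. Moreover,
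\[
\omega_{i+1}-\omega_i=\psi_i'e^{\kappa M_i}-\kappa\omega_i\rho_{i+1}\big(1+O(\kappa K)\big).
\]
Differentiate $\mathcal F$ using \eqref{bal}, and sum by parts up to an index $n$. The boundary term is $-\omega_{n+1}q_n=-(\psi_0+\sum_{i\le n}\psi_i')q^0+o(1)$. Letting $n\to\infty$ and dropping $-\psi_0q^0$ gives, in time-integrated form,
\begin{equation}\label{main}
\begin{aligned}
\dot{\mathcal F}\le{}&-\sum\omega_iD_i-\kappa\sum\omega_i(\rho_{i+1}q_i-f_ie_i)+C\kappa^2K\sum\omega_i\rho_{i+1}|q_i|\\
&-\sum\psi_i'(e^{\kappa M_i}-1)(c_ie_i-q_i)+\sum\psi_i'\big[(q_i-q^0)+c_i(e^0-e_i)\big].
\end{aligned}
\end{equation}
By \eqref{c1}, \eqref{c2} and \eqref{small}, the first line on the right is at most
\[
-\tfrac12\sum\omega_iD_i-\tfrac12\delta\kappa\sum\omega_iP_i.
\]
Put $\mathcal G=\sum\psi_i'(e^{\kappa M_i}-1)e_i$ and $\mathcal R=\nu\sum\omega_i(P_i+\Lambda D_i)$. By \eqref{c3} and \eqref{psi1}, the fourth term of \eqref{main} is at most $-\frac12\delta\mathcal G+C\mathcal R$.

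For the fifth term, use \eqref{c4} with $\ell=\ell_i$. Bound $e^0-e_i$ by $e^0$ when $i\le i_0$, and by \eqref{tilde} when $i>i_0$. By \eqref{psi1} and \eqref{psi2}, this term is at most
\[
C\mathcal R+Ce^{-\varphi(\tau)}+C\nu\sum_{i>i_0}\psi_i\rho_i\ \le\ C\mathcal R+Ce^{-\varphi(\tau)}+C\frac\nu\kappa\mathcal G,
\]
where the last step is \eqref{hardy} with $w=\psi$. By \eqref{small}, the positive multiples of $\mathcal R$ and $\mathcal G$ are absorbed. Thus $\dot{\mathcal F}\le Ce^{-\varphi(\tau)}$, and
\[
\mathcal F(T)\le C/\nu.
\]

Now fix $t=T$, so that $\psi_i=e^{2\varphi(\nu s_i)}$. Let $\mathcal F_1=\sum\psi_i(e^{\kappa M_i}-1)e_i$. By \eqref{psi2} and \eqref{tilde},
\[
\mathcal F_1+\sum_{i\le i_0}\psi_ie_i+\sum_{i>i_0}\psi_i\tilde e_i\le\frac C\nu+8\sum_{i>i_0}\psi_i\ell_i\rho_i.
\]
The sequence $w_i=\psi_i\ell_i$ satisfies $w_i'\le C\nu\psi_i$. By \eqref{hardy}, the last sum is at most $C\bar M+C(\nu/\kappa)\mathcal F_1$. Hence
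\begin{equation}\label{weighted}
\sum_{i\le i_0}\omega_ie_i+\sum_{i>i_0}\psi_i\tilde e_i\le C/\nu.
\end{equation}

\subsection{The position of the front}
Still at $t=T$, let $\Delta_i=M_i+\rho^*s_i$. Then $|\Delta_0|\le C$ by \eqref{inlet}, $\Delta_i-\Delta_{i-1}=\rho^*-\rho_i$, and $\Delta_i\to\infty$. Let $k$ be the first index with $|\Delta_k|\ge1/\nu$. The increments are $O(K)$, so $|\Delta_i|\le2/\nu$ for $i\le k$. In particular $\rho^*s_k\le2/\nu$, so $k<i_0$.

For $i\le k$, one has $\rho^*s_i\ge-M_i-2/\nu$ and $M_i-M_k\ge\max\{0,\rho^*(k-i)-4/\nu\}$. Since $\nu/\kappa$ is small,
\begin{equation}\label{lower}
\omega_i\ge\delta e^{\kappa M_i/2}\ge\delta' e^{\kappa M_k/2}e^{\nu(k-i)}\qquad(i\le k),
\end{equation}
with $\delta'>0$ independent of $K$. Let $E=\sum_{i\le k}e^{\nu(k-i)}e_i$. The inequalities $|A-A^*|\le C(\sqrt H+H)$ and $|m(u)-\Phi(A^*)|\le C\sqrt\eta$ give $|\rho_i-\rho^*|\le C(\sqrt{e_i}+e_i)$ for $i\ge1$. By the Cauchy--Schwarz inequality,
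\[
\frac1{2\nu}\le\sum_{i=1}^k|\rho_i-\rho^*|\le C\big(\sqrt{E/\nu}+E\big).
\]
So $E\ge\delta/\nu$. On the other hand, \eqref{weighted} and \eqref{lower} give $e^{\kappa M_k/2}E\le C/\nu$. Therefore
\begin{equation}\label{improve1}
M_{i_0}\le M_k\le C/\kappa\le\bar M/2.
\end{equation}
It also follows that $\rho^*s_k=\Delta_k-M_k\ge-3/\nu$. Thus $|s_i|\le C/\nu$ for $k\le i\le i_0$. With \eqref{lower}, this gives $\omega_i\ge\delta e^{\nu|s_i|}$ for all $i\le i_0$. So \eqref{weighted} implies
\begin{equation}\label{tails}
\sum_{i\le i_0}e^{\nu|s_i|}e_i+\sum_{i>i_0}e^{4\ell_i}\tilde e_i\le C/\nu.
\end{equation}
Any earlier time can serve as the terminal time. Hence \eqref{improve1} and \eqref{tails} hold throughout $[0,T]$.

\subsection{The bound on the concentration}
By \eqref{ref}, $(H(A)-A^*)_+\le H(A|a')$ whenever $a'\le A^*$. So \eqref{tails} gives
\begin{equation}\label{excess}
\int_\Omega(H(A)-A^*)_+\le C/\nu\qquad(0\le t\le T).
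\end{equation}
Let $\phi_0(y)\ge0$ be a translate of a fixed smooth bump function, equal to $1$ on $[i-1,i]$. Let $Z$ be reflected Brownian motion on $[0,h]$, with generator $\gamma\partial_z^2$ and $Z_0=z$. Let $\mathsf W$ be an independent standard Brownian motion. Put
\[
\phi(t,y,z)=\mathbb E\,\phi_0(y+\mathsf Y_t),\qquad \mathsf Y_t=\int_0^tv(Z_{t'})\,dt'+\sqrt{2\gamma}\,\mathsf W_t.
\]
Then $\partial_t\phi=v\partial_y\phi+\gamma\nabla^2\phi$ on $\mathbb R\times(0,h)$, with Neumann conditions. By It\^o's formula,
\[
\partial_t\phi=\mathbb E\big[v(Z_t)\phi_0'(y+\mathsf Y_t)+\gamma\phi_0''(y+\mathsf Y_t)\big].
\]
Given $Z$, the variable $\mathsf Y_t$ is Gaussian with variance $2\gamma t$. Therefore, for every $z$,
\[
0\le\phi\le Ct^{-1/2},\qquad \int\phi\,dy\le C,\qquad \int|\partial_t\phi|\,dy\le Ct^{-1/2}.
\]
Test \eqref{energy} with $\phi(T-t)$. Since $\eta$ is bounded,
\[
\frac d{dt}\Big[\int_\Omega\phi(T-t)H(A)+\int_\Gamma\phi(T-t)\eta(u)\Big]\le C(T-t)^{-1/2}.
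\]
Integrate from $\max(0,T-1/\nu)$ to $T$. At the lower limit use \eqref{excess}, or use $H(A)=A^*$ if that limit is $0$. The result is
\[
\int_{\Omega_i}H(A(T))\le C\nu^{-1/2}=CK\Lambda^{7/8}.
\]
Since $A\le\sqrt K+CH(A)/\Lambda$, it follows that $\int_{\Omega_i}A\le CK\Lambda^{-1/8}$. This holds for all $i$ and, as before, at all times in $[0,T]$.

Extend $(A-A^*)_+$ by zero to $y<0$. It is a subsolution on the whole strip, and the influx through the floor is at most $C$. By the same Gaussian representation, the Neumann kernel of the strip at time $1$ is at most $Ce^{-|y-y'|}$. Apply Duhamel's formula over one unit of time, or from time $0$ when $t\le1$. For large $K$ this gives
\begin{equation}\label{improve2}
A\le C+CK\Lambda^{-1/8}\le K/2\qquad(0\le t\le T).
\end{equation}
During one further unit of time, the bound on $A$ increases by at most $C$, and each $M_i$ by at most $CK$. Also $i_0(t)$ is nondecreasing, and $M_i$ is nonincreasing in $i$. Thus \eqref{improve1} and \eqref{improve2} imply \eqref{boot} on $[0,T+1]$. Since \eqref{boot} holds for $T=0$, it holds for all $T$.

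Now fix such a $K$ and let constants depend on it. On bounded sets, $|a-a'|^2\le CH(a|a')$. Also $\lambda_{i-1}+\lambda_i=1$ on $\Omega_i$. Hence the first sum in \eqref{tails} gives \eqref{behind}. The second sum gives \eqref{ahead}, because $a'+|U(a')-u_0|\le Ce^{-8\ell_i}$ for $a'=A^*e^{-8\ell_i}$. Indices with bounded $|s_i|$ are covered by enlarging $C$. \qed

\section{Proof of Theorem~\ref{est}}\label{appB}

\noindent{\bf Proof of (i):}
By Theorem~\ref{front}, there are $s_0,\beta>0$ such that, for all $a\in J$,
\begin{equation}\label{gap}
g_i(a,t)\ge F_0+\beta\ \text{ if }i\le c(a)t-s_0,\qquad g_i(a,t)\le F_0-\beta\ \text{ if }i\ge c(a)t+s_0.
\end{equation}
Write $c=c(A^*)$, condition on $t_{k_0}$, and put $j_*=\lfloor ct_{k_0}\rfloor$. The sum defining $\hat\jmath$, evaluated at $j$, minus its value at $j_*$, is Gaussian. Its mean is at most $C-\beta|j-j_*|$ and its variance is $\sigma^2|j-j_*|$. Hence
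\begin{equation}\label{pilot}
\mathbb P(\hat\jmath=j)\le Ce^{-|j-j_*|/C}.
\end{equation}
Since $t_{k_0}\ge\delta N$ and $c^{-1}$ is Lipschitz on $c(J)$, the bound for $\tilde A$ follows.

Let $[a,a']\subset J$ have length $C_2/N$, with $C_2$ large. For each $k>k_0$ there is an integer $i\le N$ with $c(a)t_k+s_0\le i\le c(a')t_k-s_0$. By \eqref{gap} and the Cauchy--Schwarz inequality, the integral of $(\partial_ag_i(\cdot,t_k))^2$ over $[a,a']$ is at least $4\beta^2N/C_2$. Summing over $k$ shows that the mean of $I_N$ over $[a,a']$ is at least $\delta N^3$. Any longer interval is at least half covered by disjoint intervals of this length. \qed

\medskip
For $F=m$, let $B(t)=\sum_{i\ge1}g_i(A^*,t)$ and $\Phi^*=\Phi(A^*)$. Theorem~\ref{front} gives $B(t)=\Phi^*ct+O(1)$. By itself, this would allow a bias of order $1/N$ in the slope. The next lemma shows that the bounded remainder averages to a constant.

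\begin{lemma}\label{sumrule}
There is a constant $B_0=B_0(A^*)$ such that
\[
\Big|\int_0^tB(t')\,dt'-\tfrac12\Phi^*ct^2-B_0t\Big|\le C\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Write $\langle\phi\rangle=\int_\Omega\phi A+\int_\Gamma\phi\,m(u)$. Suppose that $\phi(y,z)$ is smooth, grows at most linearly, vanishes near the inlet, and has $\partial_z\phi=0$ at $z=0,h$. Then
\begin{equation}\label{test}
\frac d{dt}\langle\phi\rangle=\int_\Omega(v\partial_y\phi+\gamma\nabla^2\phi)A.
\end{equation}
Let $\chi(y)\ge0$ be smooth, zero near $0$, and equal to $1$ for $y\ge1-L$. By \eqref{behind}, $A\to A^*$ exponentially in $L^1(\Omega_1)$. So \eqref{test} gives
\begin{equation}\label{mass}
\langle\chi\rangle=QA^*t+\text{const}+O(e^{-t/C}).
\end{equation}
Next take $\phi=\chi(y)(y+\zeta(z))$, where $\gamma\zeta''=Q/h-v$ and $\zeta'(0)=\zeta'(h)=0$. This gives
\begin{equation}\label{moment}
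\frac d{dt}\langle\phi\rangle=\frac Qh\int_\Omega\chi A+\text{const}+O(e^{-t/C}).
\end{equation}

Call a function of $t$ \emph{nearly quadratic} if it differs by at most $C$ from a polynomial of degree at most two. Split
\[
\langle\phi\rangle=ct\langle\chi\rangle+\langle\chi\cdot(y+\zeta-ct)\rangle.
\]
The first term is nearly quadratic by \eqref{mass}. In the second, replace the solution by $(A^*,U(A^*))$ in the cells $i\le ct$ and by $(0,u_0)$ in the others. By Theorem~\ref{front}, the error is bounded. After this replacement, the first cell contributes an affine function of $t$ when $ct\ge1$. Each cell with $2\le i\le ct$ contributes $\rho^*(i-ct)$ plus a fixed constant. Since $\sum_{1\le i\le x}(x-i)=(x^2-x)/2+O(1)$, the second term is nearly quadratic too.

By \eqref{moment}, $\int_0^t\!\int_\Omega\chi A$ is nearly quadratic. Since $LB=\langle\chi\rangle-\int_\Omega\chi A$, so is $\int_0^tB$. Its leading coefficient is determined by $B(t)=\Phi^*ct+O(1)$.
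\end{proof}

\noindent{\bf Proof of (ii):}
For large $N$, all windows in \eqref{Y} lie in $\{1,\dots,N\}$. By \eqref{pilot}, the event $|\tilde c-c|S>W/4$ has probability at most $CN^{-3}$. Since $\hat A\in J$, it contributes at most $CN^{-3}$ to the mean square error. Condition on the data at $k_0$, outside this event. The later instants and noise samples are independent of those data.

Both ends of each window are at distance at least $W/2$ from $ct_k$. If $C_1$ is large, Theorem~\ref{front} gives
\[
\sum_{i=j_k+1}^{j_k+2W}g_i(A^*,t_k)=B(t_k)-\Phi^*j_k+O(N^{-2}).
\]
With $\tilde\Phi=\Phi(\tilde A)$, it follows that
\[
\tilde\Phi Y_k=\int_{k-1}^kB\,dt+(\tilde\Phi-\Phi^*)j_k+\varepsilon_k+O(N^{-2}).
\]
Here $\varepsilon_k$ is the sum of $B(t_k)-\mathbb EB(t_k)$ and $2W$ noise samples. These variables are independent and centered. Their variances are at most $CW$, because $B$ has bounded oscillation on unit intervals.

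The least squares slope is $\hat c=\sum w_kY_k$, where $\sum w_k=0$ and $\sum kw_k=1$. The $w_k$ are monotone in $k$ and of size $O(N^{-2})$. Hence $\sum w_kj_k=\tilde c+O(1/N)$. Lemma~\ref{sumrule} and summation by parts give
\[
\sum w_k\int_{k-1}^kB\,dt=\Phi^*c+O(N^{-2}).
\]
Therefore
\[
\tilde\Phi(\hat c-c)=(\tilde\Phi-\Phi^*)\big(\tilde c-c+O(1/N)\big)+\sum w_k\varepsilon_k+O(N^{-2}).
\]
The first term is $O(W^2/N^2)$, and the random sum has variance at most $CW/N^3$. Projection onto $c(J)$ does not increase the error, $\tilde\Phi\ge\delta$, and $c^{-1}$ is Lipschitz. This proves (ii). \qed

\medskip\noindent{\bf Proof of (iii):}
Here $u=(\bar b-m,m)$ and $\partial_tm=k^+A(\bar b-m)-k^-m$. Let $(A,m)$ and $(A',m')$ be the solutions with inlet values $a<a'$. On $\Gamma$,
\[
\gamma\partial_z(A'-A)=\partial_t(m'-m)=k^+(\bar b-m')(A'-A)-(k^+A+k^-)(m'-m).
\]
This linear system for the differences is cooperative, so $A'\ge A$ and $m'\ge m$. The function $V=\int_0^t(A'-A)$ has $\gamma\partial_zV=m'-m\ge0$ on $\Gamma$. The maximum principle gives $0\le V\le(a'-a)t$. By \eqref{test} with $\phi=\chi$,
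\[
\int_\Gamma(m'-m)\le\int_{\Omega_1}(v\chi'+\gamma\chi'')V\le C(a'-a)t.
\]
Hence $\sum_i|g_i(a',t)-g_i(a,t)|\le C(a'-a)t$, and
\[
\sum_{k=1}^S\sum_{i=1}^N\big(g_i(a',t_k)-g_i(a,t_k)\big)^2\le CN^3(a'-a)^2.
\]
Letting $a'\to a$ gives $I_N\le CN^3$. The same inequality bounds the Kullback--Leibler divergence between the two laws of the data by $CN^3(a'-a)^2$. Take $a'-a=\delta N^{-3/2}$, with $\delta$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. So any estimator misses by at least $(a'-a)/2$, with probability at least $1/4$, under one of them. \qed

\end{document}
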